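\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sg}{\Sigma}
\newcommand{\nb}{\bar n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\calC}{\mathcal{C}}

\begin{document}

\title{The Price of Independent Priors in High-dimensional\\ Gaussian Two-sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual two-sample Bayes factor gives the two populations independent priors under the alternative. We show that in Gaussian models this limits what can be detected, however the priors are chosen. For mean vectors, with a known common covariance matrix and an unrestricted common mean, some Bayes factor of this form is uniformly consistent against a given set of differences if and only if the signal-to-noise ratio of the best quadratic test diverges. With identity covariance and comparable sample sizes, the best separation in the maximum norm is therefore $p^{1/4}n^{-1/2}$, rather than $(\log p/n)^{1/2}$. In the white noise model with H\"older smoothness $s$, the best separation in the supremum norm is $n^{-2s/(4s+3)}$, which is polynomially slower than the rate of estimation. For covariance matrices of centered populations, with comparable sample sizes, $p\to\infty$ and $\log p=o(n^{1/2})$, no such Bayes factor uniformly detects a change of size $o\{(p/n)^{1/2}\wedge n^{-1/4}\}$ in one entry. When $p>n^{1/2}$, this last result uses singular covariance matrices. In contrast, we couple two inverse-Wishart priors, leaving their marginals unchanged, and obtain an exact Bayes factor in closed form. It attains the separation $\{\log(n\vee p)/n\}^{1/2}$ when $\log p=o(n)$ and the $2\times2$ principal submatrices have eigenvalues in a fixed positive range. The main tool is a dimension-free comparison between sparse and Gaussian perturbations of a convex function.
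\end{abstract}

Key words: Bayes factor consistency; convexity; dependent priors; lower bounds for all priors; rare signals.

\section{Introduction}\label{sec:intro}

Suppose that two independent samples are drawn as
\begin{equation}\label{model}
X_1,\ldots,X_{n_1}\overset{i.i.d.}{\sim}N_p(\mu_1,\sg_1),\qquad
Y_1,\ldots,Y_{n_2}\overset{i.i.d.}{\sim}N_p(\mu_2,\sg_2),
\end{equation}
where $p$ may grow with $n=n_1+n_2$, and that we wish to know whether the populations agree. The textbook Bayesian answer draws one parameter for both samples under the null and two independent parameters under the alternative. Its Bayes factor is
\begin{equation}\label{indep}
B=\frac{m_1(\mathbf X)\,m_2(\mathbf Y)}{m_0(\mathbf X,\mathbf Y)},
\end{equation}
where $m_0,m_1,m_2$ are marginal likelihoods under priors $\Pi_0,\Pi_1,\Pi_2$. This form underlies, for instance, the tests of \citet{bg09} and \citet{holmes15}.

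Frequentist tests for \eqref{model} fall into two broad groups. Quadratic tests \citep{bs96,lc12} suit many small differences. Maximum-type tests \citep{clx13,clx14} suit rare signals, and detect a single difference of order $(\log p/n)^{1/2}$. On the Bayesian side, \citet{zoh18} computed a Bayes factor from randomly projected data. \citet{lyl21}, building on \citet{lld21}, reached the rate $\{\log(n\vee p)/n\}^{1/2}$ with the maximum pairwise Bayes factor (mxPBF), the largest of many Bayes factors that each involve one or two variables. The mxPBF is not presented as a ratio of marginal likelihoods for the whole data set. This leaves open whether dividing the problem is necessary. Could a single Bayes factor \eqref{indep}, with sufficiently well designed priors, do as well?

We prove that it cannot, and for the mean test we determine exactly what it can do. The priors in our lower bounds are arbitrary. They may be improper, and they may depend on $n$, $p$ and the set of alternatives. The results are as follows.
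\begin{enumerate}
\item For the mean test with a known common covariance matrix and an unrestricted common mean, we characterize the sets of differences against which some Bayes factor \eqref{indep} is uniformly consistent (Theorem \ref{thm:iff}). The criterion is that of quadratic tests, and it gives no credit for sparsity. With identity covariance and $n_1\asymp n_2$, a difference of constant size in one coordinate requires $n\gg p^{1/2}$, whereas $n\gg\log p$ suffices for a maximum-type test. The white noise model inherits a polynomial loss (Corollary \ref{cor:wn}).
\item For the covariance test, with $n_1\asymp n_2$, $p\to\infty$ and $\log p=o(n^{1/2})$, no Bayes factor \eqref{indep} uniformly detects a change of size $o\{(p/n)^{1/2}\wedge n^{-1/4}\}$ in one entry (Theorem \ref{thm:cov}). The parameter space restricts only $2\times2$ principal submatrices, and for $p>n^{1/2}$ the difficult matrices are singular.
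\item These finite-dimensional bounds extend to the maximum of $L$ Bayes factors, at the cost of a factor $L$ in the squared separation. Thus a divide-and-conquer test built from Bayes factors \eqref{indep} must have many pieces.
\item Coupled priors remove the obstruction. On the parameter space of item 2, with $n_1\asymp n_2$ and $\log p=o(n)$, an average of pairwise Bayes factors is an exact Bayes factor for the full data and attains the rate of the mxPBF (Theorem \ref{thm:coupled}).
\end{enumerate}

Several earlier ideas are related. \citet{mw11} argued that two-sample priors should generate the two distributions jointly. Our results prove that this is necessary in the models above. \citet{rr97} and \citet{ritov14} showed that prior independence can be costly in semiparametric estimation. In their examples the likelihood factorizes and a part of it is ignored, which is a different mechanism from ours. The convexity of Bayes acceptance regions in exponential families is classical \citep{birnbaum55,mt67}. Convexity alone cannot give our bounds, because maximum-type tests also have convex acceptance regions. We use in addition that the logarithm of the numerator of \eqref{indep} is a sum of one function of each sample. The form of Theorem \ref{thm:iff} recalls the theorem of \citet{dlm90} that linear estimators see only the quadratic hull of a parameter set. We know of no earlier lower bound on separation that holds for all Bayes factors \eqref{indep} and exceeds the minimax rate polynomially.

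Section \ref{sec:mean} treats means, Section \ref{sec:cov} treats covariance matrices, and Section \ref{sec:disc} discusses what remains open. Proofs and auxiliary results follow in the appendices.

\section{Two-sample mean test}\label{sec:mean}

\subsection{Notation}

Put $\nb=n_1n_2/n$, so that $\nb/n_1+\nb/n_2=1$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, Frobenius and maximum norms, and $A\preceq A'$ if $A'-A$ is positive semidefinite. The space $\Sym_r$ of symmetric $r\times r$ matrices carries the Frobenius inner product. The standard basis vectors are $e_j$, and $W_r(m,\sg)$ is the Wishart distribution. The letter $C$ denotes constants that may change from line to line.

A sequence of Bayes factors $B_n$ is \emph{uniformly consistent} if, for every $c>0$,
\[
\sup_{H_0}\bbP(B_n>c)\to0\qquad\text{and}\qquad\sup_{H_1}\bbP(B_n\le c)\to0 .
\]

\subsection{Bayes factors with independent priors}

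In this section $\sg_1=\sg_2=\sg$ is known and positive definite, and we test $H_0:\mu_1=\mu_2$. Let $x=\sum_iX_i$ and $y=\sum_iY_i$. For nonzero $\sigma$-finite priors, \eqref{indep} becomes
\begin{equation}\label{sep}
B(x,y)=\exp\{U_1(x)+U_2(y)-V(x+y)\},
\end{equation}
where
\[
U_k(x)=\log\int\exp\Big(\mu^T\sg^{-1}x-\frac{n_k}{2}\mu^T\sg^{-1}\mu\Big)\Pi_k(d\mu)
\]
and $V$ is defined likewise from $n$ and $\Pi_0$. By H\"older's inequality and Fatou's lemma, each $U_k$ is convex and lower semicontinuous. The same representation holds in any exponential family, with $x$ and $y$ the sums of the canonical statistics.

\begin{definition}
A statistic is \emph{separable} if it has the form \eqref{sep} with $U_1,U_2$ convex and lower semicontinuous and $V$ Borel. All three take values in $(-\infty,\infty]$, and $B=0$ where $V=\infty$. A statistic has \emph{order $L$} if it is the maximum of $L$ separable statistics.
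\end{definition}

Since $V$ is arbitrary, the class allows any normalization of improper priors, and any threshold that is calibrated conditionally on $x+y$. It also contains Bayes factors \eqref{indep} computed from a subset of the variables.

\subsection{Bayes factor consistency}

We begin with a finite-sample bound on the power.

\begin{theorem}\label{thm:mean}
Let $\sg$ be known, let $B$ have order $L$, and let $c>0$ and $M\ge1$. Let $\Delta$ be a random vector with $\|\Delta\|_2\le d$, where $d>0$, and put
\[
q=\nb\,\big\|\sg^{-1/2}\,\bbE(\Delta\Delta^T)\,\sg^{-1/2}\big\|_F,\qquad R=\pi M^{1/2}d .
\]
Suppose that $\bbP_{\mu,\mu}(B>c)\le\alpha$ whenever $\|\mu\|_\infty\le R$, where $0<\alpha<1$. Then there are $\mu_1,\mu_2$, with $\mu_1-\mu_2$ in the support of $\Delta$ and $\|\mu_k\|_\infty\le R+d$, such that
\begin{equation}\label{meanbound}
\bbP_{\mu_1,\mu_2}(B>c)\le C\Big\{\frac{1+M^2q^2}{\log(1/\alpha)}+\frac LM+\frac1{M^{1/2}}\Big\}.
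\end{equation}
The constant $C$ is universal.
\end{theorem}

The difference $\Delta$ enters only through its second moment and its size. To see why, move $(x,y)$ to $(x+h,y-h)$, which leaves $V$ unchanged. If the common mean is sufficiently spread out, the average increase of $U_k$ depends, to leading order, only on $\bbE(hh^T)$. A sparse jump then looks like a Gaussian perturbation with the same second moment, and no test can detect the latter when $q$ is small. The difficulty is that an arbitrary convex function has no usable moments: its curvature can vary over arbitrarily many orders of magnitude. Proposition \ref{prop:compare} turns the comparison of averages into a comparison of probabilities.

For a nonempty set $D\subset\bbR^p$ define
\[
Q(D)=\nb\sup_{A\succeq0,\ \|A\|_F=1}\ \inf_{\Delta\in D}\ \Delta^T\sg^{-1/2}A\sg^{-1/2}\Delta .
\]
Up to a factor $2^{1/2}$, this is the largest ratio of worst-case mean shift to null standard deviation among nonnegative quadratic forms in $\bar X-\bar Y$.

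\begin{theorem}\label{thm:iff}
Let $\sg=\sg_n$ be known, and test $H_0:\mu_1=\mu_2$ against $H_1:\mu_1-\mu_2\in D_n$, with the means otherwise unrestricted. A uniformly consistent sequence of Bayes factors \eqref{indep} exists if and only if $Q(D_n)\to\infty$. More precisely:
\begin{itemize}
\item[(i)] If $Q(D_n)\to\infty$, then suitable proper Gaussian priors give uniform consistency.
\item[(ii)] If $Q(D_n)=O(1)$, the $B_n$ are separable, and $\sup_{H_0}\bbP(B_n>c_n)\to0$ for some $c_n>0$, then $\inf_{H_1}\bbP(B_n>c_n)\to0$.
\end{itemize}
\end{theorem}

Part (ii) says more than that power is lost. If $B_n\to0$ uniformly under the null, then $B_n\to0$ along some sequence of alternatives as well, so the Bayes factor gives decisive evidence for the wrong hypothesis.

\begin{corollary}\label{cor:rare}
Let $\sg=I_p$ be known, and let $\rho=\rho_n>0$.
\begin{itemize}
\item[(i)] A Bayes factor \eqref{indep} that is uniformly consistent against $\|\mu_1-\mu_2\|_\infty\ge\rho$ exists if and only if $\nb\rho^2/p^{1/2}\to\infty$.
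\item[(ii)] Suppose that $B_n$ has order $L_n$, that $L_n\nb\rho^2=O(p^{1/2})$, and that $\sup_{H_0}\bbP(B_n>c_n)\to0$. Then the infimum of $\bbP(B_n>c_n)$ over $\mu_1-\mu_2\in\{\rho e_1,\ldots,\rho e_p\}$ tends to zero. For $L_n=1$ this remains true if all means are restricted to $\|\mu_k\|_\infty\le K_n\rho$, for any $K_n\to\infty$.
\end{itemize}
\end{corollary}

A divide-and-conquer test of this kind therefore needs $L_n\gg p^{1/2}/\log p$ pieces to be consistent at the optimal rate $\nb\rho^2\asymp\log p$. The last sentence of the corollary shows that the failure is not caused by remote values of the nuisance parameter.

The bound also applies to function spaces. Let $(\psi_{jk})$ be an orthonormal wavelet basis of $L^2[0,1]$, with of order $2^j$ functions at level $j\ge0$, such that $\|\psi_{jk}\|_\infty\asymp2^{j/2}$ and $\|\sum_k|\psi_{jk}|\|_\infty\le C2^{j/2}$. For $s>0$, let $\mathcal F_s$ be the H\"older--Zygmund ball of functions whose coefficients satisfy $|f_{jk}|\le2^{-j(s+1/2)}$.

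\begin{corollary}\label{cor:wn}
Observe $dX=f\,dt+n^{-1/2}dW_1$ and $dY=g\,dt+n^{-1/2}dW_2$, where $W_1,W_2$ are independent Brownian motions and $f,g\in\mathcal F_s$. Test $f=g$ against $\|f-g\|_\infty\ge\epsilon_n$, where $\epsilon_n\to0$. A uniformly consistent Bayes factor \eqref{indep}, with priors on $L^2[0,1]$, exists if and only if
\[
\epsilon_n\,n^{2s/(4s+3)}\to\infty .
\]
\end{corollary}

The minimax testing rate is the polynomially smaller $(\log n/n)^{s/(2s+1)}$ \citep{lt00}, and some priors have posteriors that contract at that rate in the supremum norm \citep{castillo14}. With such priors, the two posteriors separate $f$ from $g$ at distances where the Bayes factor built from the same priors is not consistent.

\begin{remark}\label{rem:mix}
Suppose that the populations are independent given a shared hyperparameter with $L$ possible values. The Bayes factor is then a \emph{sum} of $L$ separable statistics. Theorem \ref{thm:mean}, Corollary \ref{cor:rare}(ii) and Theorem \ref{thm:cov} hold for such sums, with $L$ replaced by $L\log^2(3L)$ and with the threshold under the alternative multiplied by $3$. See Proposition \ref{prop:compare}.
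\end{remark}

\subsection{A coupled prior}\label{subsec:coupledmean}

For comparison, we record that the familiar device of putting a sparse prior on the difference does attain the optimal rate. Let $a=2(\log p)^{1/2}$. Draw $\mu$ from the proper null prior. Independently, draw $\Delta=\pm a\sg e_j/(\nb\sigma_{jj})^{1/2}$ with a uniform index and sign, and set $\mu_1=\mu+(n_2/n)\Delta$ and $\mu_2=\mu-(n_1/n)\Delta$. With $z_j=(\nb/\sigma_{jj})^{1/2}(\bar X_j-\bar Y_j)$, the Bayes factor is
\[
B=p^{-1}\sum_{j}e^{-a^2/2}\cosh(az_j).
\]
Let $p\to\infty$. Under $H_0$, the event $\max_j|z_j|\le3a/4$ has probability tending to one, and the expectation of $B$ on it is at most $\bbP\{|a+N(0,1)|\le3a/4\}\to0$. If $\nb(\mu_{1j}-\mu_{2j})^2/\sigma_{jj}\ge9\log p$ for some $j$, then $|z_j|\ge a$, and hence $B\ge p/2$, with probability tending to one. When the null prior is a point mass, this $B$ is a sum of $2p$ separable statistics. Some restriction on $L$ in Remark \ref{rem:mix} is therefore unavoidable.

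\section{Two-sample covariance test}\label{sec:cov}

\subsection{Bayes factors with independent priors}

Now let $\mu_1=\mu_2=0$, and test $H_0:\sg_1=\sg_2$. The canonical statistics are $S_1=\sum_iX_iX_i^T$ and $S_2=\sum_iY_iY_i^T$. For priors on positive definite matrices, \eqref{indep} is separable in $(S_1,S_2)$, with
\[
U_k(S)=\log\int\det(\sg)^{-n_k/2}\exp\{-\tr(\sg^{-1}S)/2\}\,\Pi_k(d\sg).
\]
The covariance mxPBF of \citet{lyl21} has order $p(p-1)$. Indeed, its $U_k$ are negative multiples of $\log(b+\mathrm{RSS}/2)$ with $b>0$, up to constants, and a residual sum of squares is a concave function of $S_k$.

Write $A^{ij}$ for the $2\times2$ principal submatrix of $A$ on $\{i,j\}$. Our parameter space is
\[
\calC_p=\big\{\sg\succeq0:\ \tfrac14I_2\preceq\sg^{ij}\preceq4I_2\ \text{ for all }i<j\big\}.
\]
Like the conditions under which the mxPBF is consistent, it constrains only pairs of variables, and it contains singular matrices. Let $\mathcal A(\rho)$ consist of the pairs in $\calC_p^2$ with $\sg_1-\sg_2=\rho(e_ie_j^T+e_je_i^T)$ for some $i\ne j$.

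\begin{theorem}\label{thm:cov}
Assume that $n_1\asymp n_2$, $p\to\infty$ and $\log p=o(n^{1/2})$. Let $B_n$ have order $L_n$, and suppose that
\begin{equation}\label{covrate}
L_n\,n\rho_n^2=o(p\wedge n^{1/2}).
\end{equation}
Then, for any thresholds $c_n>0$,
\[
\inf_{(\sg_1,\sg_2)\in\mathcal A(\rho_n)}\bbP_{\sg_1,\sg_2}(B_n>c_n)\ \le\ 50\sup_{\sg\in\calC_p}\bbP_{\sg,\sg}(B_n>c_n)+o(1).
\]
If $p\le n^{1/2}$, the same holds with all matrices restricted to have eigenvalues in $[1/2,2]$.
\end{theorem}

For $L_n=1$, the theorem excludes uniform consistency at the rate $\{\log(n\vee p)/n\}^{1/2}$ whenever $\log n=o(p)$ and $\log p=o(n^{1/2})$. For $p>n^{1/2}$, the proof uses matrices of rank $\lfloor n^{1/2}\rfloor$. These can be avoided when $B_n$ is continuous on pairs of positive semidefinite matrices, as it is for inverse-Wishart priors. Adding $\varepsilon I_p$ to the matrices in the proof and letting $\varepsilon\downarrow0$ then gives the inequality over the nonsingular members of $\calC_p$, with $2c_n$ in place of $c_n$ on the left.

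\subsection{Bayes factor consistency with a coupled prior}

Let $\Pi$ be the inverse-Wishart prior defined by $\sg^{-1}\sim W_p(p+1,I_p)$, and use it under $H_0$. A covariance matrix is determined by its block $\sg^{ij}$ together with the coefficients and residual covariance of the regression of the other variables on variables $i$ and $j$. Under $H_1$, draw $\sg_1$ from $\Pi$ and a pair $i<j$ uniformly. Obtain $\sg_2$ by keeping these regression parameters and redrawing the block independently from its prior.

\begin{theorem}\label{thm:coupled}
Under this prior, $\sg_1$ and $\sg_2$ both have law $\Pi$. The Bayes factor for the full data is
\begin{equation}\label{avg}
B=\binom p2^{-1}\sum_{i<j}B_{ij},\qquad
B_{ij}=\frac{\omega_{n_1}\omega_{n_2}}{\omega_n\omega_0}\,
\frac{\det(I_2+S_1^{ij}+S_2^{ij})^{(n+3)/2}}{\prod_{k=1}^2\det(I_2+S_k^{ij})^{(n_k+3)/2}},
\end{equation}
where $\omega_m=\Gamma_2\{(m+3)/2\}$ and $\Gamma_2$ is the bivariate gamma function. Assume that $n_1\asymp n_2$ and $\log p=o(n)$. Then $B$ is uniformly consistent over $\calC_p$ against
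\[
\|\sg_1-\sg_2\|_{\max}\ge C_\star\{\log(n\vee p)/n\}^{1/2},
\]
where $C_\star$ depends only on the bounds for $n_1/n_2$.
\end{theorem}

The identity \eqref{avg} rests on the independence of a block and its regression parameters under the inverse-Wishart law, which is standard in graphical modeling \citep{dl93,gh02}. The statistic costs $O(np^2)$ operations and lies between $\binom p2^{-1}\max B_{ij}$ and $\max B_{ij}$. The divide-and-conquer idea thus has an exact Bayesian version. It consists in choosing a dependence between $\sg_1$ and $\sg_2$, and by Theorem \ref{thm:cov} no change in their marginal priors could replace that choice.

\section{Discussion}\label{sec:disc}

Three questions remain open. First, we have not shown that the bound in Theorem \ref{thm:cov} is attained, and we do not know what happens for well-conditioned matrices when $p\gg n^{1/2}$. Second, the dependence on $L$ may not be sharp. Corollary \ref{cor:rare} requires $\nb\rho^2\gg p^{1/2}/L$, whereas splitting the variables into $L$ blocks suggests $(p/L)^{1/2}$, up to logarithms. Third, our results for means take $\sg$ as known. A prior on an unknown \emph{shared} covariance matrix, as in \citet{zoh18} and the mean test of \citet{lyl21}, makes the two populations dependent and is not covered. Proposition \ref{prop:compare} itself makes no use of normality of the data, so it is available in other exponential families.

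\appendix

\section{Proofs}

\subsection{A comparison inequality}

In this subsection all vectors lie in a finite-dimensional Euclidean space. We fix $\Gamma\succeq0$ and $M\ge1$, and take independent random vectors $\gamma$ and $\delta$ with
\begin{equation}\label{moment}
\gamma\sim N(0,\Gamma),\qquad \bbE(\delta\delta^T)\preceq\Gamma/M .
\end{equation}
A density $f$ is called \emph{flat} if it is continuously differentiable and
\begin{equation}\label{flat}
\int(\nabla f^T\,\Gamma\,\nabla f)^{1/2}\le1 .
\end{equation}
All constants in this subsection are universal.

\begin{lemma}\label{lem:convex}
Let $U$ be finite, convex and twice continuously differentiable. Let $x$ be independent of $(\gamma,\delta)$ and have a flat density $f$. Define
\[
R(z,h)=U(z+h)-U(z)-h^T\nabla U(z),\qquad
t(z)=\min\big\{t:\bbP(R(z,\gamma)>t)\le\tfrac1{25}\big\},
\]
and let $\mathcal G$ be the event that $f(x)\le2f(x+s\delta)$ for all $s\in[0,1]$. Then $\bbP(\mathcal G^c)\le2M^{-1/2}$ and, for $0<\theta\le1$,
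\[
\bbP\{\mathcal G,\ R(x,\delta)>\theta\,t(x)\}\le C/(\theta M).
\]
\end{lemma}

\begin{proof}
On $\mathcal G^c$ we have $f(x)\le2\int_0^1|\delta^T\nabla f(x+s\delta)|\,ds$. Integrating in $x$ and using \eqref{moment} and \eqref{flat} gives $\bbP(\mathcal G^c)\le2\bbE\int|\delta^T\nabla f|\le2M^{-1/2}$. Also, a translation of $x$ shows that for every $\varphi\ge0$ and $s\in[0,1]$,
\begin{equation}\label{shift}
\bbE\{1_{\mathcal G}\,\varphi(x+s\delta,\delta)\}\le2\,\bbE\,\varphi(x,\delta).
\end{equation}
Let $H=\nabla^2U$ and $J(z,h)=R(z,h)+R(z,-h)$, and let $b(z)$ be the smallest median of $J(z,\gamma)$.

\medskip\noindent\emph{Step 1: the Hessian is controlled by the median $b$.}
Fix $z$, $h\neq0$ and $\kappa>0$, and write $u(s)=U(z+sh)$ and $g(s)=f(z+sh)$. If $I$ is an interval of length $1/2$ and $s\in I$, then
\[
J(z+sh,h)=\int(1-|v-s|)_+\,u''(v)\,dv\ge\frac12\int_Iu''.
\]
Hence $\int_Iu''(s)/\{J(z+sh,h)+\kappa\}\,ds\le2$. Moreover, $\sup_Ig\le2\int_Ig+\int_I|g'|$. Summing over a partition of the line into such intervals, and integrating over all lines parallel to $h$, we obtain
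\[
\bbE\,\frac{h^TH(x)h}{J(x,h)+\kappa}\le4+2\int|h^T\nabla f| .
\]
If $h=\gamma$, the right side has expectation at most $6$.

For fixed $z$, the event $A=\{J(z,\gamma)\le b(z)\}$ has probability at least $1/2$. The form $\gamma^TH(z)\gamma$ can be written as $\sum_i\lambda_i\xi_i^2$, with $\lambda_i\ge0$, $\sum_i\lambda_i=\tr\{\Gamma H(z)\}$ and standard normal $\xi_i$. Each $\bbE(\xi_i^21_A)$ is at least a universal positive constant. Therefore
\begin{equation}\label{hess}
\bbE\,\frac{\tr\{\Gamma H(x)\}}{b(x)+\kappa}\le C .
\end{equation}

\medskip\noindent\emph{Step 2: the median is controlled along the whole jump.}
We claim that
\begin{equation}\label{stable}
\bbP\Big\{\mathcal G,\ \sup_{0\le s\le1}b(x+s\delta)>8t(x)\Big\}\le C/M .
\end{equation}
Let $\gamma_0,\gamma_1$ be independent copies of $\gamma$, and put
\[
\gamma_\pm=\tfrac14\gamma_0\pm\tfrac{\sqrt{15}}4\gamma_1,\qquad
W_z=J\big(z+\tfrac14\gamma_0,\tfrac{\sqrt{15}}4\gamma_1\big).
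\]
Both $\gamma_+$ and $\gamma_-$ have the law of $\gamma$, and $(\gamma_+,\gamma_0)$ is exchangeable. We have $W_z=R(z,\gamma_+)+R(z,\gamma_-)-2R(z,\gamma_0/4)$. Since $R(z,\cdot)$ is convex, nonnegative and zero at the origin,
\[
R(z,\gamma_+)-\tfrac12R(z,\gamma_0)\le W_z\le R(z,\gamma_+)+R(z,\gamma_-).
\]
It follows that for $\tau\ge0$,
\begin{equation}\label{quant}
\bbP(W_z>2\tau)\le2\,\bbP\{R(z,\gamma)>\tau\},\qquad
\bbP\{R(z,\gamma)>2\tau\}\le2\,\bbP(W_z>\tau).
\end{equation}
For the second inequality, exchangeability shows that the event $\{R(z,\gamma_+)>2\tau,\ R(z,\gamma_+)\ge R(z,\gamma_0)\}$ has probability at least $\bbP\{R(z,\gamma)>2\tau\}/2$, and $W_z>\tau$ on this event.

By \eqref{moment}, we may write $\delta=\Gamma^{1/2}\zeta$ with $\bbE(\zeta\zeta^T)\preceq I/M$. Write also $\gamma_0=\Gamma^{1/2}\xi$ with $\xi$ standard normal. The function $F(z,\tau)=\bbP(W_z>\tau)$ is the average of a bounded function of $z+\Gamma^{1/2}\xi/4$. For fixed $\zeta$, its derivative in $z$ along $\Gamma^{1/2}\zeta$ is therefore $4\zeta^T\bbE(\xi1\{W_z>\tau\})$. Put
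\[
\Psi(z,\zeta)=4\sup_\tau\big|\zeta^T\bbE(\xi1\{W_z>\tau\})\big| .
\]
Lemma \ref{lem:chain} gives $\bbE\Psi(z,\zeta)^2\le C/M$ for every $z$. By \eqref{shift} and Markov's inequality, the part of $\mathcal G$ on which $\int_0^1\Psi(x+s\delta,\zeta)\,ds>1/25$ has probability at most $C/M$.

On the rest of $\mathcal G$, we have $|F(x+s\delta,\tau)-F(x,\tau)|\le1/25$ for all $s\in[0,1]$ and all $\tau$. Fix such $x$ and $\delta$, and let $z=x+s\delta$ and $t=t(x)$. The first inequality in \eqref{quant} gives $F(z,2t)\le3/25$. The second gives $\bbP\{R(z,\gamma)>4t\}\le6/25$. Thus $\bbP\{J(z,\gamma)>8t\}\le12/25$, so $b(z)\le8t$. This proves \eqref{stable}.

\medskip\noindent\emph{Step 3: conclusion.}
Let
\[
Z_\kappa=\int_0^1\frac{\delta^TH(x+s\delta)\delta}{b(x+s\delta)+\kappa}\,ds,\qquad Z=\lim_{\kappa\downarrow0}Z_\kappa .
\]
By \eqref{shift}, \eqref{moment}, \eqref{hess} and monotone convergence, $\bbE(1_{\mathcal G}Z)\le C/M$. If $\sup_sb(x+s\delta)\le8t(x)$, Taylor's formula gives $R(x,\delta)\le\{8t(x)+\kappa\}Z$ for every $\kappa>0$. If also $Z\le\theta/8$, then $R(x,\delta)\le\theta t(x)$. Markov's inequality and \eqref{stable} finish the proof.
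\end{proof}

\begin{proposition}\label{prop:compare}
Let $(x,y)$ be independent of $(\gamma,\delta)$, and suppose that the marginal densities of $x$ and $y$ are flat. If $B$ has order $L$ and $c>0$, then
\[
\bbP\{B(x+\delta,y-\delta)>c\}\le50\,\bbP\{B(x+\gamma,y-\gamma)>c\}+C\big(L/M+M^{-1/2}\big).
\]
If $B$ is instead a sum of $L$ separable statistics, the inequality holds with $3c$ in place of $c$ on the left and $L\log^2(3L)$ in place of $L$.
\end{proposition}

\begin{proof}
We first reduce to smooth functions. A lower semicontinuous convex $U$ is the supremum of a sequence of affine functions $\ell_i$. The smooth convex functions $k^{-1}\log(k^{-1}\sum_{i\le k}e^{k\ell_i})$ lie below $U$ and converge to it pointwise. Using them in place of $U_1$ and $U_2$ can only decrease the probability on the right, and Fatou's lemma recovers the probability on the left as $k\to\infty$. We may therefore assume that all the convex functions are finite and smooth. By rescaling, we may also take $c=1$.

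Let $\mathcal E$ be the set of $(x,y)$ for which $\bbP_\gamma\{B(x+\gamma,y-\gamma)>1\}\le1/50$. By Markov's inequality, $\bbP(\mathcal E^c)$ is at most the first term in the asserted bound. Fix $(x,y)\in\mathcal E$ and one of the $L$ separable statistics. If its $V(x+y)$ is infinite, it vanishes at all points $(x+h,y-h)$ and can be ignored. Otherwise, its logarithm at $(x+h,y-h)$ is
\[
g(h)=-\tau+v^Th+R_1(x,h)+R_2(y,-h).
\]
Here $\tau=-g(0)$, $v=\nabla U_1(x)-\nabla U_2(y)$, and $R_k$, $t_k$ are defined from $U_k$ as in Lemma \ref{lem:convex}.

With probability at least $24/25$, both $g(\gamma)\le0$ and $g(-\gamma)\le0$. Since the remainders are nonnegative, these two inequalities imply
\[
|v^T\gamma|\le\tau,\qquad R_1(x,\gamma)\le2\tau,\qquad R_2(y,-\gamma)\le2\tau .
\]
Consequently $\tau\ge0$, $t_1(x)\le2\tau$ and $t_2(y)\le2\tau$. Also $v^T\Gamma v\le\tau^2$, because $v^T\gamma$ is centered normal.

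Let $0<\theta\le1$. Chebyshev's inequality gives $\bbP_\delta(v^T\delta>\theta\tau/2)\le4/(\theta^2M)$. Now apply Lemma \ref{lem:convex}, with $\theta/8$ in place of $\theta$, to $(U_1,x,\delta)$ and to $(U_2,y,-\delta)$. The two events $\mathcal G$ do not depend on which of the $L$ statistics we consider. A union bound shows that, outside a part of $\mathcal E$ with probability at most $CL/(\theta^2M)+4M^{-1/2}$, each of the $L$ statistics satisfies
\[
g(\delta)\le-\tau+\frac{\theta\tau}2+\frac{\theta\tau}4+\frac{\theta\tau}4=(1-\theta)g(0).
\]
For a maximum, take $\theta=1$.

For a sum, take $\theta=1/\log(3L)$. The function $h\mapsto B(x+h,y-h)$ is convex and, on $\mathcal E$, is at most one at some pair of points $\pm h$. Hence $\sum_le^{g_l(0)}\le1$. H\"older's inequality then gives $\sum_le^{g_l(\delta)}\le L^\theta<3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

Let $\mu$ have independent coordinates with density $R^{-1}\cos^2\{\pi u/(2R)\}$ on $[-R,R]$. This density has Fisher information $\pi^2/R^2$. Given $\mu$, generate $(x,y)$ under the null. Put
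\[
\delta=\nb\Delta,\qquad\Gamma=M\nb^2\,\bbE(\Delta\Delta^T),
\]
so that \eqref{moment} holds. The density $f_1$ of $x$ is the convolution of a Gaussian density with the density of $n_1\mu$. Its Fisher information matrix is therefore at most $\pi^2(n_1R)^{-2}I_p$. By the Cauchy--Schwarz inequality, the integral in \eqref{flat} is at most
\[
\frac{\pi(\tr\Gamma)^{1/2}}{n_1R}\le\frac{\pi M^{1/2}\nb d}{n_1R}\le1 .
\]
The same applies to $y$.

Given $\mu$ and $\Delta$, the pair $(x+\delta,y-\delta)$ has exactly the law of the canonical statistics when
\[
\mu_1=\mu+(n_2/n)\Delta,\qquad\mu_2=\mu-(n_1/n)\Delta .
\]
Given $\mu$, the perturbation by $\gamma$ leaves $x+y$ unchanged. It adds $\gamma/\nb$ to the statistic $\bar X-\bar Y\sim N(0,\sg/\nb)$, which is independent of $x+y$. The Kullback--Leibler divergence of the perturbed law from the null law is thus
\[
\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac14\sum_i\lambda_i^2=\frac{M^2q^2}4,
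\]
where the $\lambda_i$ are the eigenvalues of $M\nb\,\sg^{-1/2}\bbE(\Delta\Delta^T)\sg^{-1/2}$. For any event $A$ and laws $P,P_0$, we have $P(A)\log\{1/P_0(A)\}\le KL(P\|P_0)+\log2$. Hence
\[
\bbP\{B(x+\gamma,y-\gamma)>c\}\le\frac{M^2q^2/4+\log2}{\log(1/\alpha)} .
\]
Proposition \ref{prop:compare} now gives \eqref{meanbound} for the power averaged over $(\mu,\Delta)$, and so for some value of $(\mu,\Delta)$. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

Write $Q=Q(D_n)$, and write $u=\nb^{1/2}\sg^{-1/2}\Delta$ for $\Delta\in D_n$.

\medskip\noindent\emph{Part (ii).}
Let $K_*$ be the point of least Frobenius norm in the closed convex hull of the matrices $uu^T$. If $K_*\ne0$, then $A=K_*/\|K_*\|_F$ is positive semidefinite and $u^TAu\ge\|K_*\|_F$ for every $u$. Thus $\|K_*\|_F\le Q$ in all cases. It follows that there is a finitely supported random element $\Delta$ of $D_n$ with $q\le Q+1$. Apply Theorem \ref{thm:mean} with $L=1$, fixed $M$ and $\alpha\to0$. The upper limit of $\inf_{H_1}\bbP(B_n>c_n)$ is at most $CM^{-1/2}$, and $M$ is arbitrary. Applied along subsequences, this also proves that $Q\to\infty$ is necessary for uniform consistency.

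\medskip\noindent\emph{Part (i).}
Choose $A\succeq0$ with $\|A\|_F=1$ and $u^TAu\ge Q/2$ for all $u$. Put $\lambda=Q^{1/4}$, $\Lambda=\lambda A$ and $\Xi=\sg^{1/2}\Lambda\sg^{1/2}$. Take $\Pi_k=N(0,\Xi/n_k)$ for $k=1,2$, and $\Pi_0=N(0,\Xi/n)$.

The vector $n^{-1/2}\sg^{-1/2}(x+y)$ has marginal law $N(0,I+\Lambda)$ under both priors. Under both it is independent of $z=\nb^{1/2}\sg^{-1/2}(\bar X-\bar Y)$. The marginal law of $z$ is $N(0,I)$ under the null prior and $N(0,I+\Lambda)$ under the alternative prior. Therefore
\[
\log B=\tfrac12z^TKz-\tfrac12\log\det(I+\Lambda),\qquad K=\Lambda(I+\Lambda)^{-1}.
\]
Let $\lambda_i$ be the eigenvalues of $\Lambda$, so that $\sum_i\lambda_i^2=\lambda^2$. Under any null distribution,
\[
(\bbE B^{1/2})^{-4}=\prod_i\Big\{1+\frac{\lambda_i^2}{4(1+\lambda_i)}\Big\}\ge\frac{\lambda^2}{4(1+\lambda)}\to\infty .
\]
Under an alternative, $z\sim N(u,I)$. Once $\lambda\ge1$ we have $K\succeq A/2$, so $w=u^TKu\ge Q/4$. Since $\log(1+v)-v/(1+v)\le v^2/2$ for $v\ge0$,
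\[
\bbE\log B\ge w/2-\lambda^2/4,\qquad\Var(\log B)\le\lambda^2+w .
\]
As $\lambda^2=Q^{1/2}$, Chebyshev's inequality shows that $\log B\to\infty$ uniformly. \qed

\subsection{Proofs of Corollaries \ref{cor:rare} and \ref{cor:wn}}

\begin{proof}[Proof of Corollary \ref{cor:rare}]
Let $\Delta$ be uniform on $\{\rho e_1,\ldots,\rho e_p\}$. Then $q=\nb\rho^2/p^{1/2}$, and this bounds $Q(\{\|\Delta\|_\infty\ge\rho\})$ from above. The choice $A=p^{-1/2}I_p$ gives the reverse inequality. Part (i) follows from Theorem \ref{thm:iff}.

For (ii), apply Theorem \ref{thm:mean} with $M=KL_n$ and $K$ fixed. Then $Mq=O(1)$, so the upper limit of \eqref{meanbound} is at most $CK^{-1/2}$. Let $K\to\infty$. When $L_n=1$, all the means used are bounded by $(\pi K^{1/2}+1)\rho$, which is eventually at most $K_n\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wn}]
Suppose that $n\epsilon_n^{2+3/(2s)}$ is bounded along a subsequence and that $B\to0$ uniformly under the null. Fix $M$. Choose a constant $C_1$ such that $\rho=C_1\epsilon_n2^{-j/2}$ satisfies $\|\rho\psi_{jk}\|_\infty\ge\epsilon_n$ for all $j,k$. Take the largest $j$ with
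\[
(\pi M^{1/2}+1)\rho\le2^{-j(s+1/2)} .
\]
Then $2^j\asymp\epsilon_n^{-1/s}$. Set all coefficients outside level $j$ equal to zero. At level $j$, use the construction in the proof of Theorem \ref{thm:mean}, with $\Delta=\rho e_k$ and $k$ uniform. All the resulting functions lie in $\mathcal F_s$, and
\[
q\asymp n\epsilon_n^22^{-3j/2}\asymp n\epsilon_n^{2+3/(2s)}=O(1).
\]
The observed coefficients at the other levels are independent noise. Conditioning on them only reweights the three priors, so $B$ is a separable function of the data at level $j$. Apply Proposition \ref{prop:compare} conditionally, take expectations, and then use the Kullback--Leibler bound as before. The worst-case power has upper limit at most $CM^{-1/2}$ along the subsequence. Taking $M$ large shows that $B$ is not uniformly consistent.

Conversely, choose $j$ with $2^j\asymp\epsilon_n^{-1/s}$ so that the levels above $j$ contribute at most $\epsilon_n/2$ to $\|f-g\|_\infty$. Under the alternative, the remaining $O(2^j)$ coefficients of $f-g$ have sum of squares at least $C^{-1}\epsilon_n^22^{-j}$, by the Cauchy--Schwarz inequality. Taking $A$ proportional to the identity gives $Q\ge C^{-1}n\epsilon_n^{2+3/(2s)}\to\infty$. Use the priors of Theorem \ref{thm:iff}(i) on these coefficients, and a point mass at zero on the others.
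\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}

Put $r=p\wedge\lfloor n^{1/2}\rfloor$ and $\rho=\rho_n$. Then $r\to\infty$.

\medskip\noindent\emph{Step 1: reduction to dimension $r$.}
Choose a $p\times r$ matrix $A$ whose first $r$ rows form $I_r$, whose other rows are unit vectors supported on the last $\lceil r/2\rceil$ coordinates, and whose distinct rows have inner products at most $1/4$ in absolute value. If $p>r$, then $\log p=o(r)$, and normalized random sign vectors have this property with probability tending to one, by Hoeffding's inequality.

If $\sg\in\Sym_r$ has eigenvalues in $[1/2,2]$, then every $2\times2$ principal submatrix of $A\sg A^T$ has eigenvalues in $[3/8,5/2]$. In particular, $A\sg A^T\in\calC_p$. For covariance matrices of this form, $S_1=AxA^T$ and $S_2=AyA^T$, where $x$ and $y$ are Wishart matrices of dimension $r$. Composition with a linear map preserves separability. Furthermore, a change in entry $(i,j)$ of $\sg$ with $i,j\le r/2$ changes only entry $(i,j)$ of $A\sg A^T$ and its transpose. It suffices to work in $\Sym_r$, with eigenvalues in $[1/2,2]$ and changes of this kind.

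\medskip\noindent\emph{Step 2: the perturbations.}
Let $\Delta=\rho(e_ie_j^T+e_je_i^T)$, where $i<j\le r/2$ is a uniform pair. As an operator on $\Sym_r$, its second moment is at most $(C_0\rho/r)^2$ times the identity, for a constant $C_0\ge1$. By \eqref{covrate}, we can choose $M$ with $M/L_n\to\infty$ such that $\epsilon=C_0M^{1/2}\rho$ satisfies $n\epsilon^2/r\to0$. Since $r^2\le n$, we also have $r\epsilon^2\to0$. Let $G$ be a standard Gaussian element of $\Sym_r$, and put
\[
\sigma=\epsilon/r,\qquad\delta=\nb\Delta,\qquad\gamma=\nb\sigma G .
\]
Then \eqref{moment} holds. We use the standard fact that the event $\mathcal K=\{\|G\|\le3r^{1/2}\}$ has probability tending to one.

Let $\chi:[0,\infty)\to[0,1]$ be a fixed Lipschitz function that equals one on $[0,1/8]$ and zero on $[1/4,\infty)$. Let $\varpi$ be the density of $I_r+G/(24r^{1/2})$, multiplied by $\chi(\|\sg-I_r\|)$ and renormalized. The normalizing factor tends to one. Differentiating the Gaussian factor and the cutoff gives
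\[
\int\|\nabla\varpi\|_F\le Cr^{3/2}.
\]
Draw $\sg$ from $\varpi$. Given $\sg$, draw $x\sim W_r(n_1,\sg)$ and $y\sim W_r(n_2,\sg)$ independently.

\medskip\noindent\emph{Step 3: the marginal densities are flat.}
For large $n$, the density $f_1(x)=\int w(x\mid\sg)\varpi(\sg)\,d\sg$ is continuously differentiable on $\Sym_r$. Here $w$ and $\mathcal D_Hw$ are as in Lemma \ref{lem:wishart}, with $m=n_1$. Let $h\in\Sym_r$ and $H=h/n_1$. Integration by parts in $\sg$ gives
\[
\partial_hf_1=\int(\mathcal D_Hw)\,\varpi\,d\sg+\int w\,\partial_H\varpi\,d\sg .
\]
Take $h=\gamma$, and note that $\nb\le n_1$. We have $\bbE\|G\|_F\le r$ and $\bbE|\tr(\sg^{-1}G)|\le Cr^{1/2}$. Lemma \ref{lem:wishart} then yields
\[
\bbE\int|\partial_\gamma f_1|\le C\sigma r^{3/2}=C\epsilon r^{1/2}\to0 .
\]
The left side is $(2/\pi)^{1/2}$ times the integral in \eqref{flat}. So $f_1$ is flat for large $n$, and likewise the density of $y$.

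\medskip\noindent\emph{Step 4: shifts of the statistics are close to shifts of the parameters.}
Write $a_k=\nb/n_k$. By Lemma \ref{lem:wishart}, the law of $(x+\delta,y-\delta)$ is within $Cr^{1/2}\rho=o(1)$, in total variation, of the mixture of the alternatives
\[
(\sg+a_1\Delta,\ \sg-a_2\Delta).
\]
Their difference is $\Delta$, and their eigenvalues lie in $[1/2,2]$ for large $n$. On $\mathcal K$ we have $\|\sigma G\|_F\le3\epsilon$. The same lemma shows that the law of $(x+\gamma,y-\gamma)$ is within $Cr^{1/2}\epsilon+\bbP(\mathcal K^c)=o(1)$ of the mixture of
\[
(\sg+a_1\sigma G,\ \sg-a_2\sigma G),
\]
with $G$ conditioned on $\mathcal K$.

\medskip\noindent\emph{Step 5: the Gaussian mixture is close to the null.}
We use the usual second moment calculation; compare \citet{cm13}. Fix $\sg$, put $\Omega=\sg^{-1}$, and let $G,G'$ be independent and conditioned on $\mathcal K$. The likelihood ratio of the last mixture with respect to $\bbP_{\sg,\sg}$ has second moment
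\[
\bbE\prod_{k=1}^2\det\big(I_r-a_k^2\sigma^2\Omega G\Omega G'\big)^{-n_k/2}.
\]
On $\mathcal K$, the matrix $\sigma^2\Omega G\Omega G'$ has spectral norm $o(1)$ and squared Frobenius norm at most $C\sigma^4r^3$. Also $\sum_kn_ka_k^2=\nb$ and $n\sigma^4r^3=n\epsilon^4/r\to0$. Expanding the logarithm of the determinant and then removing the conditioning, we bound the second moment by
\[
\{1+o(1)\}\,\bbE\exp\Big\{\frac{\nb\sigma^2}2\tr(\Omega G\Omega G')\Big\}.
\]
The exponent is a bilinear form in two standard Gaussian vectors. It has at most $r^2$ singular values $\lambda_i$, each at most $2\nb\sigma^2=o(1)$. The last expectation therefore equals
\[
\prod_i(1-\lambda_i^2)^{-1/2}\le\exp(C\nb^2\sigma^4r^2)=\exp\{C(\nb\epsilon^2/r)^2\}\to1 .
\]
This bound is uniform in $\sg$. Together with Step 4, it shows that $\bbP\{B_n(x+\gamma,y-\gamma)>c_n\}$ is at most the size of the test plus $o(1)$. Since $M/L_n\to\infty$, Proposition \ref{prop:compare} and Step 4 prove the theorem. If $p\le n^{1/2}$, then $A=I_p$, which gives its last assertion. \qed

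\subsection{Proof of Theorem \ref{thm:coupled}}

Under $\Pi$, we have $(\sg^{ij})^{-1}\sim W_2(3,I_2)$, and $\sg^{ij}$ is independent of the parameters of the regression on variables $i$ and $j$ \citep[Section 3.2]{muirhead82}. Hence $\sg_2$ has law $\Pi$. The likelihood is the product of the likelihood of variables $i,j$ and the conditional likelihood of the others. Given the pair $(i,j)$, the integral of the second factor is the same under both hypotheses and cancels. What remains is the conjugate bivariate Bayes factor $B_{ij}$. Averaging over the pair gives \eqref{avg}.

Fix a pair, and put $\hat S_k=S_k^{ij}/n_k$, $\hat S=(S_1^{ij}+S_2^{ij})/n$ and
\[
\ell_{ij}=\frac n2\log\det\hat S-\sum_{k=1}^2\frac{n_k}2\log\det\hat S_k .
\]
Suppose that $\hat S_1$ and $\hat S_2$ have eigenvalues in $[1/5,5]$. The duplication formula and Stirling's formula give $\omega_m\asymp2^{-m}e^{-m}m^{m+3/2}$. Also,
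\[
\det(I_2+n_k\hat S_k)^{(n_k+3)/2}\asymp n_k^{n_k+3}(\det\hat S_k)^{n_k/2},
\]
and similarly for the pooled sample. Using in addition the bounds on the Hessian of $\log\det$ over this range, we obtain
\begin{equation}\label{laplace}
B_{ij}\asymp n^{-3/2}e^{\ell_{ij}},\qquad\ell_{ij}\asymp n\|\hat S_1-\hat S_2\|_F^2 .
\end{equation}
By Bernstein's inequality and a union bound, the event
\[
\mathcal E=\Big\{\max_k\|S_k/n_k-\sg_k\|_{\max}\le C\{\log(n\vee p)/n\}^{1/2}\Big\}
\]
has probability tending to one, uniformly over $\calC_p$, for a suitable $C$. For large $n$, \eqref{laplace} holds on $\mathcal E$ for all pairs.

Under the alternative, if $C_\star$ is large enough, some pair has $\ell_{ij}\ge5\log(n\vee p)$ on $\mathcal E$. Then $B\ge C^{-1}p^{-2}n^{-3/2}(n\vee p)^5\to\infty$.

Under the null, $\ell_{ij}\le\lambda_n:=C\log(n\vee p)=o(n)$ on $\mathcal E$. The null law of $\ell_{ij}$ does not depend on $\sg^{ij}$, by linear invariance. Writing $\ell$ for a variable with this law, we have
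\[
\bbE(B1_{\mathcal E})\le C\beta_n,\qquad\beta_n=n^{-3/2}\,\bbE\big(e^\ell1\{\ell\le\lambda_n\}\big).
\]
It remains to show that $\beta_n\to0$.

Let $\bar\bbP_0$ and $\bar\bbP_1$ be the prior predictive laws in the bivariate problem, so that $B_{ij}=d\bar\bbP_1/d\bar\bbP_0$. Under $\bar\bbP_0$, the statistic $\ell_{ij}$ has the law of $\ell$ and is independent of $\hat S$, by Basu's theorem. The event $\mathcal S=\{I_2/2\preceq\hat S\preceq2I_2\}$ has $\bar\bbP_0$-probability bounded away from zero. Moreover,
\[
\ell_{ij}=\sum_k\frac{n_k}2\big\{\tr(\hat S^{-1}\hat S_k)-2-\log\det(\hat S^{-1}\hat S_k)\big\},
\]
so $\ell_{ij}\le\lambda_n$ forces the eigenvalues of $\hat S^{-1}\hat S_k$ to be $1+o(1)$. Thus \eqref{laplace} applies on $\mathcal S\cap\{\ell_{ij}\le\lambda_n\}$, and
\[
\beta_n\,\bar\bbP_0(\mathcal S)\le C\,\bar\bbE_0\big(B_{ij}1_{\mathcal S}1\{\ell_{ij}\le\lambda_n\}\big)\le C\,\bar\bbP_1(\ell_{ij}\le\lambda_n).
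\]
Under $\bar\bbP_1$, the two covariance blocks differ almost surely, so $\liminf\ell_{ij}/n>0$ almost surely. The last probability therefore tends to zero. \qed

\section{Auxiliary results}

\begin{lemma}\label{lem:chain}
Let $\xi$ be a standard normal vector, let $W$ be a real random variable on the same probability space, and put $m(\tau)=\bbE(\xi1\{W>\tau\})$. If $\bbE(\zeta\zeta^T)\preceq I/M$, then
\[
\bbE\sup_\tau|\zeta^Tm(\tau)|^2\le C/M,
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
After breaking ties by independent randomization, there is a uniform variable $T$ on $[0,1]$ such that each event $\{W>\tau\}$ almost surely equals an event $\{T>u\}$. Put $\tilde m(u)=\bbE(\xi1\{T>u\})$, so that $\tilde m(0)=0$. H\"older's inequality, applied to each unit direction, gives
\[
\|\tilde m(u)-\tilde m(v)\|_2\le3^{1/4}|u-v|^{3/4}.
\]
Expanding $u$ in binary, we get
\[
\sup_u|\zeta^T\tilde m(u)|\le\sum_{k\ge1}\max_{1\le i\le2^k}\big|\zeta^T\{\tilde m(i2^{-k})-\tilde m((i-1)2^{-k})\}\big| .
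\]
The $k$th term has second moment at most $2^k\cdot3^{1/2}2^{-3k/2}/M$. The result follows from Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:wishart}
Let $r\ge2$ and $m\ge2r+10$, and let $w(\cdot\mid\sg)$ be the density of $W_r(m,\sg)$ on $\Sym_r$. For $H\in\Sym_r$, put
\[
\mathcal D_Hw(x\mid\sg)=\frac d{ds}\,w(x+smH\mid\sg+sH)\Big|_{s=0}.
\]
If $\sg\succeq I_r/2$, then
\begin{equation}\label{wish}
\int|\mathcal D_Hw(x\mid\sg)|\,dx\le Cr^{1/2}\big\{\|H\|_F+|\tr(\sg^{-1}H)|\big\}.
\end{equation}
If $\sg\succeq3I_r/4$ and $\|H\|_F\le1/4$, the same bound holds for the total variation distance between $W_r(m,\sg)+mH$ and $W_r(m,\sg+H)$.
\end{lemma}

\begin{proof}
Put $\tilde H=\sg^{-1/2}H\sg^{-1/2}$ and $W=\sg^{-1/2}x\sg^{-1/2}\sim W_r(m,I_r)$. Differentiating the log density gives
\[
\frac{\mathcal D_Hw}{w}=\frac12\tr(\tilde HZ),\qquad Z=W+m(m-r-1)W^{-1}-2mI_r .
\]
We have $\bbE Z=0$, because $\bbE W^{-1}=I_r/(m-r-1)$.

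Let $k=m-r+1$. The variables $a=1/(W^{-1})_{11}$ and $b=W_{11}-a$ are independent, with laws $\chi^2_k$ and $\chi^2_{r-1}$. In terms of them,
\[
Z_{11}=b+\frac{(a-k)^2}a+\frac{m(k-2)-k^2}a+2k-2m .
\]
The first term has variance $2(r-1)$, and the second has a bounded second moment. The numerator of the third is $O(rk)$ and $\Var(1/a)=O(k^{-3})$, so its variance is $O(r^2/k)$. Hence $\bbE Z_{11}^2\le Cr$.

The quadratic form $\tilde H\mapsto\bbE\{\tr(\tilde HZ)\}^2$ is invariant under orthogonal conjugation. It therefore equals $c_1\|\tilde H_0\|_F^2+c_2(\tr\tilde H)^2$, where $\tilde H_0$ is the traceless part of $\tilde H$ and $c_1,c_2\ge0$. Taking $\tilde H=e_1e_1^T$ shows that $c_1+c_2\le Cr$. Since $\|\tilde H\|_F\le2\|H\|_F$, this proves \eqref{wish}.

For the last assertion, integrate \eqref{wish} along the path of densities $x\mapsto w(x+smH\mid\sg+sH)$, $0\le s\le1$. On this path,
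\[
|\tr\{(\sg+sH)^{-1}H\}|\le|\tr(\sg^{-1}H)|+C\|H\|_F^2 .
\]
Its endpoints are the densities of $W_r(m,\sg)$ and $W_r(m,\sg+H)-mH$.
\end{proof}

\end{document}
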